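# Subdifferential of the Supremum via Disintegration on the Stone–Čech Compactification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the subdifferential of the supremum of an arbitrary family of convex functions on a locally convex space, at any point where the supremum is finite. Every subgradient is an integral, over the Stone–Čech compactification of the discrete index set, of exact subgradients of the active limit functions, plus a possibly infinite sum of integrals of normals to the domains of the limit functions. No qualification condition is assumed, and the formula involves neither closures, finite-dimensional sections, nor the domain of the supremum. In exchange, the integrands may take infinite values, and convergence is guaranteed only along the affine hull of that domain. If the supremum is finite and continuous at some point, then two measures and ordinary subgradients and normals suffice. We also prove that the formula holds over a compact Hausdorff index set, for all upper semi-continuously indexed families, exactly when every Radon probability on that set has a strong lifting on its support. Some compact spaces lack this property, but we show that all compact F-spaces have it. Optimality conditions for infinite convex programs follow.

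**Keywords** Supremum of convex functions · Subdifferentials · Stone–Čech compactification · Strong liftings · Infinite convex programming

**Mathematics Subject Classification (2020)** 46N10 · 49J52 · 28A51 · 90C34

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$ be the supremum of a nonempty family of convex functions $f_t:X\to\mathbb R\cup\{\pm\infty\}$ on a separated locally convex space $X$. For finitely many continuous functions, each subgradient of $f$ at $x$ is an average of subgradients at $x$ of the active functions. This fact underlies the Lagrange multiplier rule, and its extension to infinite families has been pursued since the work of Valadier [22] and of Ioffe and Levin [16]. In general formulas such as that of Hantoute, López and Zălinescu [15], averages give way to closed convex hulls, and subgradients to $\varepsilon$-subgradients of almost active functions.

Correa, Hantoute and López [4] recovered exact subgradients by adding limit functions $f_\gamma$, indexed by the Stone–Čech compactification $\widehat T$ of $T$. They proved that

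$$\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{\gamma\in\widehat T(x)}\partial(f_\gamma+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\},\tag{1}$$

where $\widehat T(x)$ is the set of active indices and $\mathcal F(x)$ consists of the finite-dimensional subspaces containing $x$. The discrete topology on $T$ gives the sharpest version [5], and it is the one used here.

The right-hand side of (1) still depends on $f$ through its domain, and it supplies a different convex combination for each $L$. Another line of work removes $\operatorname{dom}f$: see [6] for compact index sets and the recent paper of Caro and Hantoute [2] for arbitrary ones. Those formulas require lower semi-continuity or a closure condition, and they return to $\varepsilon$-subdifferentials and closed convex hulls. Closure-free formulas in terms of the individual functions are known under additional hypotheses. Examples are compactly indexed families in finite dimensions under a qualification condition [20], and the classical integral formulas for continuous functions, which assume separability or metrizability ([16], [21], [3, Section 2.8]).

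This leaves the question of whether every subgradient has a single representation built from exact information on the individual functions at $x$. We show that it does, provided that the dual space is compactified along with the index set. This means allowing linear functionals to take the values $\pm\infty$. Denote the resulting subdifferentials and normal cones by $\bar\partial$ and $\bar{\mathrm N}$. Our main result, Theorem 3, states that whenever $f(x)$ is finite, $x^*\in X^*$ belongs to $\partial f(x)$ if and only if

$$x^*\doteq\int_{\widehat T(x)}u_\gamma\,d\mu+\sum_{i\in I}\int_{\widehat T}v^i_\gamma\,d\nu_i,\qquad u_\gamma\in\bar\partial f_\gamma(x),\quad v^i_\gamma\in\bar{\mathrm N}_{\operatorname{dom}f_\gamma}(x),\tag{2}$$

for some Radon probabilities $\mu$ and $\nu_i$. The symbol $\doteq$ means equality in every direction in which the right-hand side is not $\infty-\infty$. It forces absolute convergence, and ordinary equality, on the linear span of $\operatorname{dom}f-x$.

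Formula (2) implies (1). Examples show that infinite values, undefined directions and uncountable sets $I$ cannot be avoided in general. All three disappear when $f$ is finite and continuous at some point, and then

$$\partial f(x)=\bigcup_{\mu}\int_{\widehat T(x)}\partial f_\gamma(x)\,d\mu+\bigcup_{\nu}\int_{\widehat T}\mathrm N_{\operatorname{dom}f_\gamma}(x)\,d\nu,\tag{3}$$

with no separability assumption.

Unlike (1), these formulas are not instances of a result for all compact index sets. Formula (3) can fail over a compact index set even for equi-Lipschitz functions that depend continuously on the index (Example 1). Theorem 1 identifies the obstruction: a compact space supports the formula for all upper semi-continuously indexed families if and only if its Radon probabilities have strong liftings on their supports. Theorem 2 shows that every compact F-space, and hence $\widehat T$, has this property. Thus the compactification can be useful even when the original index set is already compact.

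Strong liftings are classically tied to the disintegration of measures [17] and of functionals on section spaces [10], and Levin [18] used liftings in convex analysis. Disintegration theorems on convex cones appear in [9]. Losert [19] showed that strong liftings need not exist. Under the continuum hypothesis, Theorem 2 for $\beta\mathbb N$ follows from results of Mokobodzki and Fremlin (see the introduction of [13]). Our proof needs no additional axiom and applies to index sets of any cardinality.

Section 2 fixes the notation and Section 3 contains three lemmas on convex cones. Section 4 treats compact index sets. Section 5 proves the lifting theorem and formulas (2) and (3), and Section 6 derives optimality conditions.

## 2 Notation

Throughout, $X$ is a real separated locally convex space with dual $X^*$, and $\theta$ denotes the origin of any vector space. A $\theta$-neighborhood is convex and balanced. Cones are convex and contain $\theta$. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$ and agree that $0\cdot(\pm\infty)=0$.

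A function $g:X\to\overline{\mathbb R}$ is convex if its epigraph is convex, and $\operatorname{dom}g:=\{g<+\infty\}$. As usual, $\partial g(x)$, $\mathrm N_C(x)$ and $\mathrm I_C$ denote the subdifferential, the normal cone and the indicator function.

An *extended linear functional* on a real vector space $E$ is a map $w:E\to\overline{\mathbb R}$ such that $w(\alpha p)=\alpha w(p)$ for $\alpha\in\mathbb R$, and $w(p+q)=w(p)+w(q)$ unless the right-hand side is $\infty-\infty$. These functionals form a closed, hence compact, subset $\mathcal L(E)$ of $\overline{\mathbb R}^E$. For $g(x)\in\mathbb R$ and $x\in C$, set

$$\bar\partial g(x):=\{u\in\mathcal L(X):u(y)\le g(x+y)-g(x)\text{ for all }y\in X\},$$

$$\bar{\mathrm N}_C(x):=\{v\in\mathcal L(X):v\le0\text{ on }C-x\}.$$

In finite dimensions, such functionals and subgradients have been studied by Waggoner [23] and by Dudík, Schapire and Telgarsky [7].

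If $w\in\mathcal L(X)$, the numbers $w(d)$ and $M$ are finite, and $V$ is a $\theta$-neighborhood, then

$$w\le M\text{ on }d+V\quad\Longrightarrow\quad |w|\le M-w(d)\text{ on }V,\ \text{ and hence }w\in X^*.\tag{4}$$

In particular, $\bar\partial g(x)=\partial g(x)$ if $g$ is bounded above near $x$, and $\bar{\mathrm N}_C(x)=\{\theta\}$ if $x\in\operatorname{int}C$.

The letter $K$ denotes a nonempty compact Hausdorff space. Radon measures on $K$ are finite and complete, and they are nonnegative unless called signed. A *$\nu$-selection* of sets $\Gamma_k\subset\mathcal L(E)$ is a choice of $w_k\in\Gamma_k$, for all $k$ outside a single $\nu$-null set, such that $k\mapsto w_k(p)$ is $\nu$-measurable for each $p\in E$. When $\Gamma_k\subset X^*$, the set $\int\Gamma_k\,d\nu$ consists of the $x^*\in X^*$ for which some selection satisfies $\langle x^*,y\rangle=\int w_k(y)\,d\nu$ for all $y\in X$.

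Given any family of measures $\nu_i$ and $\nu_i$-selections $w^i$ with values in $\mathcal L(X)$, put

$$J^\pm(y):=\sum_i\int\big(w^i_k(y)\big)^\pm\,d\nu_i\in[0,+\infty].$$

Thus $J^-(y)=J^+(-y)$. We write $x^*\doteq\sum_i\int w^i_k\,d\nu_i$ when

$$\langle x^*,y\rangle+J^-(y)=J^+(y)\quad\text{for all }y\in X.\tag{5}$$

Finally, let $\nu$ be a Radon probability on $K$. We write $[A]$ for the class of a measurable set $A$ in the measure algebra of $\nu$, and $Z$ for the Stone space of that algebra, that is, its space of ultrafilters. A *strong lifting* for $\nu$ is a map $s:\operatorname{supp}\nu\to Z$ with two properties:

- (L1) For each measurable $A$, we have $[A]\in s(k)$ for almost every $k\in A$.
- (L2) We have $[U]\in s(k)$ whenever $U$ is open and contains $k$.

Equivalently, $A\mapsto\{k:[A]\in s(k)\}$ is a strong lifting on $\operatorname{supp}\nu$ in the usual sense [8, §453].

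## 3 Preliminary Results

Extended linear functionals satisfy an extension theorem with no interiority condition.

**Lemma 1** *Let $F$ be a subspace of a vector space $E$, and let $D\subset E$ be a cone. Every $w\in\mathcal L(F)$ that is nonpositive on $D\cap F$ has an extension in $\mathcal L(E)$ that is nonpositive on $D$.*

*Proof* We first recall the structure of $w$ on a finite-dimensional subspace $F_0\subset F$ (cf. [23]). Suppose that $w(p_0)=+\infty$ for some $p_0\in F_0$. The convex set $F_0\cap\{w=+\infty\}$ omits $\theta$, so some nonzero linear functional $\lambda_1$ on $F_0$ is nonnegative on it. If $\lambda_1(p)>0$, then $w(p)=+\infty$. Otherwise we would have $w(p_0-\alpha p)=+\infty$ for all $\alpha>0$, although $\lambda_1(p_0-\alpha p)<0$ for large $\alpha$.

Repeat this argument on $\ker\lambda_1$, and so on. We obtain linear functionals $\lambda_1,\dots,\lambda_r$ and $\lambda_0$ on $F_0$ with the following property. If $\lambda_1(p)=\dots=\lambda_r(p)=0$, then $w(p)=\lambda_0(p)$. Otherwise $w(p)$ is infinite, with the sign of the first nonzero term of this list. Consequently, the linear functionals

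$$\ell_n:=n^r\lambda_1+\dots+n\lambda_r+\lambda_0$$

converge pointwise to $w$ on $F_0$ and agree with $w$ wherever it is finite.

By compactness of $\mathcal L(E)$, it suffices to find, for finite sets $A\subset F$ and $B\subset D$, an element of $\mathcal L(E)$ that equals $w$ on $A$ and is nonpositive on $B$. Let $E_0:=\operatorname{span}(A\cup B)$ and $F_0:=F\cap E_0$, and let $Q$ be the cone generated by $B$. The cone $Q\cap F_0$ is finitely generated and $w$ is nonpositive on it. Hence $\ell_n\le0$ on $Q\cap F_0$ for large $n$. By Farkas' lemma, such an $\ell_n$ has a linear extension to $E_0$ that is nonpositive on $Q$. Extend it linearly to $E$. Any cluster point of these extensions in $\mathcal L(E)$ has the required properties. □

In the next two lemmas, $D_k$, $k\in K$, are cones in a vector space $E$ such that

$$U_p:=\{k\in K:p\in D_k\}\quad\text{is open for every }p\in E.\tag{6}$$

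We put $D:=\bigcap_kD_k$ and $F:=D-D$. The first lemma distributes a normal to $D$ over the index set. As in facial reduction [1], restricting to a suitable subspace replaces a qualification condition.

**Lemma 2** *Assume (6), and let $\ell:F\to\mathbb R$ be linear and nonpositive on $D$.*

(i) *There is a linear map $p\mapsto m_p$ from $F$ to the signed Radon measures on $K$ such that $m_p(K)=\ell(p)$ and the restriction of $m_p$ to $U_p$ is nonpositive.*

(ii) *For each $p\in E\setminus F$ there are $k\in K$ and $w\in\mathcal L(E)$ such that $w\le0$ on $D_k$, $w=0$ on $F$, and $w(p)=+\infty$.*

*Proof* (i) Let $S$ be the space of maps $K\to F$ that are finite sums $\sum_j\varphi_jp_j$, with $\varphi_j\in C(K)$ and $p_j\in F$. Identify $F$ with the constant maps, and let

$$P:=\{h\in S:h(k)\in D_k\text{ for all }k\in K\}.$$

Then $P$ is a cone and $P\cap F=D$. For $d\in D$ and $\varphi\in C(K)$ we have

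$$\varphi d=(\varphi+\|\varphi\|_\infty)d-\|\varphi\|_\infty d\in P+F.$$

Every element of $S$ is a finite sum of such maps, so $S=P+F$. By M. Riesz's extension theorem, $\ell$ extends to a linear functional $\Phi$ on $S$ that is nonpositive on $P$.

For $d\in D$, the functional $\varphi\mapsto-\Phi(\varphi d)$ is positive on $C(K)$. Hence, for every $p\in F$, there is a unique signed Radon measure $m_p$ with

$$\int\varphi\,dm_p=\Phi(\varphi p)\quad\text{for all }\varphi\in C(K).$$

It depends linearly on $p$ and has total mass $\ell(p)$. If $\varphi\ge0$ vanishes outside $U_p$, then $\varphi p\in P$ and $\int\varphi\,dm_p\le0$. Since $U_p$ is open, the restriction of $m_p$ to it is nonpositive.

(ii) We claim that $p\notin D_k+F$ for some $k$. Otherwise, since $D_k+F=D_k-D$, there is for each $k$ some $d_k\in D$ with $p+d_k\in D_k$. Finitely many of the open sets $U_{p+d_k}$ cover $K$. If $d$ is the sum of the corresponding $d_k$, then $p+d\in D$. This gives $p\in F$, a contradiction.

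Fix $k$ as in the claim, and define $w(q+\alpha p):=\alpha\cdot(+\infty)$ for $q\in F$ and $\alpha\in\mathbb R$. This functional is nonpositive on $D_k\cap(F+\mathbb Rp)$, and Lemma 1 extends it to $E$. □

The next lemma turns relations that hold almost everywhere, separately for each $p$, into relations that hold for all $p$ at once. We use Gleason's theorem [12]: a continuous map from a compact Hausdorff space onto the Stone space of a complete Boolean algebra has a continuous right inverse.

**Lemma 3** *Assume (6), and let $\nu$ be a Radon probability on $K$ with a strong lifting. Let $p\mapsto g_p$ be a linear map from $F$ to $L^1(\nu)$ such that $g_p\le0$ almost everywhere on $U_p$. Then there is a $\nu$-selection $w_k\in\mathcal L(E)$ such that $w_k\le0$ on $D_k$ and, for each $p\in F$, $w_k(p)=g_p(k)$ almost everywhere.*

*Proof* Let $s$ be the lifting. For $z\in Z$, a real measurable function $g$ has a limit in $\overline{\mathbb R}$ along the measurable sets whose classes belong to $z$, namely

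$$\tilde g(z):=\sup\{r\in\mathbb R:[\{g>r\}]\in z\}.$$

This limit depends only on the class of $g$ and is continuous in $z$. Applying (L1) to $\{g>r\}$ and $\{g<r\}$ for rational $r$ gives $\tilde g(s(k))=g(k)$ almost everywhere.

By the rules for limits, $p\mapsto\tilde g_p(z)$ belongs to $\mathcal L(F)$. It is nonpositive on $F\cap D^z$, where

$$D^z:=\{p\in E:[U_p]\in z\}.$$

This set is a cone, because $U_{p+q}\supset U_p\cap U_q$. Consider

$$R:=\{(z,w)\in Z\times\mathcal L(E):w(p)=\tilde g_p(z)\text{ for }p\in F,\ \ w\le0\text{ on }D^z\}.$$

The set $R$ is closed, since each $\{z:p\in D^z\}$ is clopen. By Lemma 1 it projects onto $Z$. As the measure algebra is complete, Gleason's theorem gives a continuous map $\sigma:Z\to\mathcal L(E)$ with graph in $R$.

Put $w_k:=\sigma(s(k))$ for $k\in\operatorname{supp}\nu$. By (6) and (L2) we have $D_k\subset D^{s(k)}$, so $w_k\le0$ on $D_k$. For $p\in F$ we have $w_k(p)=\tilde g_p(s(k))=g_p(k)$ almost everywhere.

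It remains to check measurability for all $p\in E$. For $r\in\mathbb R$, the set $\{z:\sigma(z)(p)>r\}$ is an open $F_\sigma$ set, and hence a countable union of clopen sets $\{z:[A]\in z\}$. By (L1), applied to $A$ and its complement, the preimage of such a set under $s$ differs from $A$ by a null set. □

## 4 Compact Index Sets

Consider convex functions $f_k:X\to\overline{\mathbb R}$, $k\in K$, their supremum $f$, and a point $x$ with $f(x)\in\mathbb R$. Put

$$K(x):=\{k\in K:f_k(x)=f(x)\},\qquad Y:=\operatorname{span}(\operatorname{dom}f-x).$$

We say that $x^*\in X^*$ *disintegrates over $K$* if

$$x^*\doteq\int u_k\,d\mu+\sum_{i\in I}\int v^i_k\,d\nu_i,\tag{7}$$

where $\mu$ is a Radon probability carried by $K(x)$, the $\nu_i$ form a possibly empty family of Radon probabilities on $K$, $u$ is a $\mu$-selection of $\bar\partial f_k(x)$, and $v^i$ is a $\nu_i$-selection of $\bar{\mathrm N}_{\operatorname{dom}f_k}(x)$.

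**Lemma 4** *If (7) holds, then $x^*\in\partial f(x)$, and the right-hand side converges absolutely to $\langle x^*,y\rangle$ at every $y\in Y$.*

*Proof* Let $y\in\operatorname{dom}f-x$. Then $u_k(y)\le f(x+y)-f(x)$ and $v^i_k(y)\le0$, so $J^+(y)$ is finite. By (5), $J^-(y)$ is finite too, and

$$\langle x^*,y\rangle=J^+(y)-J^-(y)\le f(x+y)-f(x).$$

Absolute convergence passes to $Y$, because $|w(y_1+y_2)|\le|w(y_1)|+|w(y_2)|$ for every $w\in\mathcal L(X)$. □

Whether the converse holds for all upper semi-continuously indexed families depends only on the measure theory of $K$.

**Theorem 1** *For a nonempty compact Hausdorff space $K$, the following are equivalent.*

(i) *Every Radon probability on $K$ has a strong lifting.*

(ii) *For every $X$, every family of convex functions $f_k:X\to\overline{\mathbb R}$ such that $k\mapsto f_k(z)$ is upper semi-continuous for all $z\in X$, and every $x$ with $f(x)\in\mathbb R$, each element of $\partial f(x)$ disintegrates over $K$.*

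*Proof* (i) ⇒ (ii). Fix $x^*\in\partial f(x)$. On $E:=X\times\mathbb R$ define $\ell(y,r):=\langle x^*,y\rangle-r$, and put $e:=(\theta,1)$.

*Step 1: the cones.* Let $D_k$ be the cone generated by the convex set

$$C_k:=\{(y,r):f_k(x+y)<f(x)+r\}.$$

Upper semi-continuity gives (6). Since $f_k(x)\le f(x)$, convexity gives $\alpha C_k\subset C_k$ for $0<\alpha\le1$.

Let $p\in D\setminus\{\theta\}$. The open sets $\{k:p/n\in C_k\}$ increase with $n$ and cover $K$, so one of them equals $K$. Writing $p/n=(y,r)$ for that $n$, we obtain $f(x+y)\le f(x)+r$. Hence $\ell(p)\le0$ and $p\in Y\times\mathbb R$. On the other hand, $D$ contains every $(y,r)$ with $f(x+y)<f(x)+r$, and in particular it contains $e$. Therefore $F=Y\times\mathbb R$.

*Step 2: the measures.* Let $m_p$, $p\in F$, be given by Lemma 2(i). Since $U_e=K$ and $\ell(e)=-1$, the measure $\mu:=-m_e$ is a probability. By Zorn's lemma, $\mu$ belongs to a maximal family $\mathcal M$ of mutually singular Radon probabilities on $K$.

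For $\nu\in\mathcal M$, let $g^\nu_p$ be the density of the part of $m_p$ that is absolutely continuous with respect to $\nu$. It is linear in $p$ and nonpositive almost everywhere on $U_p$. Mutual singularity gives $\sum_\nu\|g_p^\nu\|_{L^1(\nu)}\le\|m_p\|$. The measure $m_p-\sum_\nu g^\nu_p\nu$ is singular to every member of $\mathcal M$, so it vanishes by maximality. Thus

$$\ell(p)=\sum_{\nu\in\mathcal M}\int g_p^\nu\,d\nu\qquad(p\in F),\tag{8}$$

with absolute convergence. Moreover, $g_e^\mu=-1$, and $g_e^\nu=0$ for $\nu\ne\mu$.

*Step 3: the selections.* Lemma 3 gives a selection $w^\nu$ for each $\nu\in\mathcal M$. After discarding one null set for each measure, we have $w_k^\mu(e)=-1$, and $w_k^\nu(e)=0$ for $\nu\ne\mu$.

Put $u_k(y):=w_k^\mu(y,0)$. For every real $r>f_k(x+y)-f(x)$ we have $u_k(y)-r=w^\mu_k(y,r)\le0$. Hence

$$u_k(y)\le f_k(x+y)-f(x)\quad\text{for all }y\in X.$$

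Taking $y=\theta$ shows that $k\in K(x)$. Thus $\mu$ is carried by $K(x)$, and $u_k\in\bar\partial f_k(x)$.

For $\nu\neq\mu$ put $v_k^\nu(y):=w_k^\nu(y,0)$. If $x+y\in\operatorname{dom}f_k$, then $(y,r)\in D_k$ for large $r$, and so $v_k^\nu(y)=w_k^\nu(y,r)\le0$. Thus $v_k^\nu\in\bar{\mathrm N}_{\operatorname{dom}f_k}(x)$. By (8), these selections satisfy (5) at every $y\in Y$.

*Step 4: the remaining directions.* For each $y\in X\setminus Y$, apply Lemma 2(ii) to $(y,0)$. The resulting functional $w$ vanishes at $e$. As in Step 3, $v:=w(\cdot,0)$ belongs to $\bar{\mathrm N}_{\operatorname{dom}f_k}(x)$ for the corresponding $k$. It vanishes on $Y$, and $v(y)=+\infty$. Add each such $v$ to the family, with the Dirac measure $\delta_k$. Nothing changes on $Y$, while $J^+(y)=+\infty$ and $J^-(y)=J^+(-y)=+\infty$ for every $y\notin Y$. So (5) holds on all of $X$.

(ii) ⇒ (i). Let $\nu$ be a Radon probability on $K$. On $X:=L^\infty(\nu)$ define

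$$f_k(g):=\inf\{\operatorname*{ess\,sup}\nolimits_Ug:U\text{ open},\ k\in U\}.$$

This function is sublinear and continuous for $k\in\operatorname{supp}\nu$, and identically $-\infty$ otherwise. It is upper semi-continuous in $k$, and compactness gives $f=\operatorname{ess\,sup}$. Hence integration against $\nu$ belongs to $\partial f(\theta)$. All the domains equal $X$, so (ii) and (4) give a probability $\mu$ and a $\mu$-selection $u_k\in\partial f_k(\theta)$ with

$$\int g\,d\nu=\int u_k(g)\,d\mu\quad\text{for all }g\in X.$$

The inequality $u_k\le f_k$ shows that $u_k$ is positive and that $u_k(1_U)=1$ for open $U\ni k$. It also gives $u_k(\varphi g)=\varphi(k)u_k(g)$ for $\varphi\in C(K)$, because $f_k(\pm(\varphi-\varphi(k))g)=0$. Testing the displayed identity with $\varphi$ yields $\mu=\nu$. Testing it with $\varphi g$ then yields $u_k(g)=g(k)$ almost everywhere, for each $g$.

Where $u_k$ is defined, let $s(k)$ be an ultrafilter containing the proper filter $\{[A]:u_k(1_A)=1\}$. At the other points of $\operatorname{supp}\nu$, take any ultrafilter containing the classes of the open neighborhoods of $k$. Then $s$ satisfies (L1) and (L2). □

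Compact metrizable spaces satisfy (i); see [17] and [8, §453]. For them, (7) holds with the original functions whenever these are upper semi-continuous in the index. For general compact spaces it can fail even with very regular data. The construction below adapts the idea of Losert's example [19] (see also [8, §453]).

**Example 1** *There are a compact Hausdorff space $K$, a Banach space $X$, and sublinear 1-Lipschitz functions $f_k:X\to\mathbb R$, depending continuously on $k$, such that some element of $\partial f(\theta)$ does not disintegrate over $K$.*

Let $K:=\{0,1\}^{[\omega_2]^2}$ be the space of all graphs with vertex set $\omega_2$. On $X:=\ell_1(\omega_2)\times C(K)$, with the sum norm, define for $G\in K$

$$f_G(z,\varphi):=\sup\Big\{\sum_{\xi\in W}z_\xi:W\subset\omega_2\text{ contains no edge of }G\Big\}+\varphi(G).$$

These functions are sublinear and 1-Lipschitz. For finitely supported $z$, the first term depends on finitely many coordinates of $G$. Uniform approximation gives continuity in $G$ for all $(z,\varphi)$. Every element of $\partial f_G(\theta)$ has the form $(a,\delta_G)$, where $a\in\ell_\infty(\omega_2)$ satisfies

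$$a_\xi\le1\text{ for all }\xi,\qquad a_\xi+a_\eta\le1\text{ for every edge }\{\xi,\eta\}\text{ of }G.\tag{9}$$

Using the Radon product measure, choose a random set $W$ containing each vertex with probability $4/5$ and a random graph $G_0$ containing each edge with probability $1/2$, all choices being independent. Obtain $G$ from $G_0$ by deleting the edges inside $W$, and let $\lambda$ be the law of $G$. The functional

$$\langle x^*,(z,\varphi)\rangle:=\frac45\sum_\xi z_\xi+\int\varphi\,d\lambda=\mathbb E\Big[\sum_{\xi\in W}z_\xi+\varphi(G)\Big]$$

belongs to $\partial f(\theta)$.

Write $\pi_N(G)$ for the subgraph induced on $N\subset\omega_2$. We claim that every compact $H\subset K$ contains a set $H'=\pi_N^{-1}(B)$ of the same measure, with $N$ countable and $B$ compact. By outer regularity, $H$ lies in a countable intersection of clopen sets having the same measure as $H$. This intersection has the form $\pi_N^{-1}(B_0)$ with $N$ countable. Let $B$ be the support of the restriction to $B_0$ of the law of $\pi_N(G)$. Then $H':=\pi_N^{-1}(B)$ differs from $H$ by a null set.

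A basic open set meeting $H'$ has the form $\pi_N^{-1}(O_1)\cap O_2$, where $O_1$ is open and meets $B$, and $O_2$ prescribes finitely many pairs, each with an endpoint outside $N$. Consider the event that these endpoints are not in $W$ and that $G_0$ takes the prescribed values. It has positive probability, is independent of $\pi_N(G)$, and implies $G\in O_2$. Thus every open set meeting $H'$ meets it in positive measure. In particular, $K\setminus H$ does not meet $H'$, which proves the claim.

Suppose that $x^*$ disintegrates. By (4), the normals vanish and $x^*=\int(a(G),\delta_G)\,d\mu$ for a selection of $\partial f_G(\theta)$. Hence $\mu=\lambda$ and $\int a_\xi\,d\lambda=4/5$ for each $\xi$. Since $a_\xi\le1$, the set where the selection is defined and $a_\xi>1/2$ has measure at least $3/5$. By inner regularity and the claim, it contains a set $H_\xi$ of measure greater than $1/2$ that depends only on the subgraph induced on a countable set $N_\xi$.

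Choose $\eta\in\omega_2$ outside $\omega_1\cup\bigcup_{\xi<\omega_1}N_\xi$, and then choose $\xi\in\omega_1\setminus N_\eta$. The sets $H_\xi$ and $H_\eta$ have a common element. The pair $\{\xi,\eta\}$ is contained in neither $N_\xi$ nor $N_\eta$, so adding it as an edge gives a graph that is still in both sets. At this graph $a_\xi+a_\eta>1$, contradicting (9). □

## 5 Compactification Approach

Let $T$ now be any nonempty set, with the discrete topology. Its Stone–Čech compactification $\widehat T=\beta T$ is the space of ultrafilters on $T$. Following [4], we associate with convex functions $f_t:X\to\overline{\mathbb R}$ the limit functions and active sets

$$f_\gamma(z):=\lim_{t\to\gamma}f_t(z),\qquad\widehat T(x):=\{\gamma\in\widehat T:f_\gamma(x)=f(x)\}.\tag{10}$$

The map $\gamma\mapsto f_\gamma(z)$ is the continuous extension of $t\mapsto f_t(z)\in\overline{\mathbb R}$. The functions $f_\gamma$ are convex, and their supremum is $f$ [4, Lemma 1].

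A compact Hausdorff space is an *F-space* if any two disjoint cozero sets have disjoint closures. The space $\widehat T$ is one: disjoint open sets $O_1$ and $O_2$ lie in the closures of $O_1\cap T$ and $O_2\cap T$, and these closures are disjoint.

Given a Radon measure $\nu$, call a compact set $H$ *self-supporting* if $\nu(H\cap U)>0$ for every open $U$ that meets $H$. Such sets are usually not stable under intersection, as two adjacent intervals show for Lebesgue measure. In F-spaces they are. The separation argument below is modeled on the classical one for countable subsets of F-spaces [11].

**Lemma 5** *For a Radon measure $\nu$ on a compact F-space, the intersection of two self-supporting compact sets is self-supporting.*

*Proof* Let $H_1$ and $H_2$ be self-supporting. Suppose that $U$ is open, $k\in H_1\cap H_2\cap U$, and $\nu(H_1\cap H_2\cap U)=0$. By inner regularity there are $\sigma$-compact sets

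$$A_1\subset(H_1\cap U)\setminus H_2,\qquad A_2\subset(H_2\cap U)\setminus H_1$$

such that $A_j$ has full measure in $H_j\cap U$. Every neighborhood of $k$ meets $H_j\cap U$ in positive measure, so $k\in\overline{A_1}\cap\overline{A_2}$.

Summing a uniformly convergent series of Urysohn functions, we find a continuous $\varphi_1\ge0$ that is positive on $A_1$ and zero on $H_2$. Similarly, we find $\varphi_2\ge0$ that is positive on $A_2$ and zero on $H_1$. The disjoint cozero sets $\{\varphi_1>\varphi_2\}$ and $\{\varphi_2>\varphi_1\}$ contain $A_1$ and $A_2$, respectively. Both have $k$ in their closure, which is impossible in an F-space. □

**Theorem 2** *Every Radon probability $\nu$ on a compact F-space has a strong lifting on its support. In particular, this holds on $\beta T$ for every discrete space $T$.*

*Proof* For $k\in\operatorname{supp}\nu$, consider the sets $H\cap U$ containing $k$, where $H$ is self-supporting and compact and $U$ is open. They have positive measure, and by Lemma 5 they are stable under finite intersections. Choose an ultrafilter $s(k)\in Z$ containing all their classes. Taking $H=\operatorname{supp}\nu$ gives (L2).

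Let $A$ be measurable. There are compact sets $H_n\subset A$ that cover $A$ up to a null set. Replacing each $H_n$ by the support of the restriction of $\nu$ to it, we may assume that they are self-supporting. For $k\in H_n$ we have $[H_n]\in s(k)$, and hence $[A]\in s(k)$. This is (L1). □

We can now prove the main result.

**Theorem 3** *Let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be any nonempty family of convex functions, let $f=\sup_tf_t$, and suppose that $f(x)\in\mathbb R$. Define $f_\gamma$ and $\widehat T(x)$ by (10). Then $x^*\in X^*$ belongs to $\partial f(x)$ if and only if*

$$x^*\doteq\int_{\widehat T(x)}u_\gamma\,d\mu+\sum_{i\in I}\int_{\widehat T}v^i_\gamma\,d\nu_i$$

*for a Radon probability $\mu$ on $\widehat T(x)$, a family of Radon probabilities $\nu_i$ on $\widehat T$, a $\mu$-selection $u_\gamma\in\bar\partial f_\gamma(x)$, and $\nu_i$-selections $v^i_\gamma\in\bar{\mathrm N}_{\operatorname{dom}f_\gamma}(x)$. In every such representation, the right-hand side converges absolutely to $x^*$ on $\operatorname{span}(\operatorname{dom}f-x)$.*

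*Proof* By Theorem 2, the space $\widehat T$ satisfies condition (i) of Theorem 1. Apply Theorem 1 and Lemma 4 to the family $\{f_\gamma,\ \gamma\in\widehat T\}$. □

In particular, the convergent part of the representation determines $x^*$ whenever $\operatorname{dom}f$ has dense affine hull. A single representation also accounts for all the subspaces in (1).

**Corollary 1** ([4]) *Formula (1) holds for discrete $T$ whenever $f(x)\in\mathbb R$.*

*Proof* Represent $x^*\in\partial f(x)$ as in Theorem 3. Given $L\in\mathcal F(x)$, put $Y_L:=\operatorname{span}((L\cap\operatorname{dom}f)-x)$. Almost every $u_\gamma$ is finite on a basis of $Y_L$, and hence linear on $Y_L$. In finite dimensions, the mean of an integrable random vector lies in the convex hull of its values. Hence $\int u_\gamma\,d\mu$ agrees on $Y_L$ with a finite convex combination $\sum_j\alpha_ju_{\gamma_j}$ of such functionals.

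Extend $u_{\gamma_j}|_{Y_L}$ to $u_j^*\in X^*$, and let $v^*:=x^*-\sum_j\alpha_ju_j^*$. The representation shows that $v^*\le0$ on $(L\cap\operatorname{dom}f)-x$. Thus

$$x^*=\sum_j\alpha_j(u_j^*+v^*),\qquad u_j^*+v^*\in\partial(f_{\gamma_j}+\mathrm I_{L\cap\operatorname{dom}f})(x).$$

For the reverse inclusion, test the subgradient inequality at $z\in\operatorname{dom}f$ using a subspace $L$ that contains $z$. □

A continuity assumption brings us back to ordinary subgradients and normals.

**Theorem 4** *Suppose that $f=\sup_tf_t$ is finite and continuous at some point. Then, for every $x\in\operatorname{dom}f$,*

$$\partial f(x)=\bigcup_{\mu}\int\partial f_\gamma(x)\,d\mu+\bigcup_{\nu}\int\mathrm N_{\operatorname{dom}f_\gamma}(x)\,d\nu,$$

*where $\mu$ runs over the Radon probabilities on $\widehat T(x)$ and $\nu$ over the Radon measures on $\widehat T$. If $f$ is continuous at $x$, the second term can be omitted.*

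*Proof* The hypothesis makes $f$ proper, so $f(x)\in\mathbb R$. The inclusion "⊃" follows by integrating the subgradient and normal inequalities.

Represent $x^*\in\partial f(x)$ as in Theorem 3. Choose $d\in X$, $M\in\mathbb R$ and a $\theta$-neighborhood $V$ such that $f\le f(x)+M$ on $x+d+V$. The span of $\operatorname{dom}f-x$ is $X$, so the representation converges absolutely everywhere. In particular, $u_\gamma(d)$ and $v^i_\gamma(d)$ are finite almost everywhere. By (4), after discarding null sets we have

$$u_\gamma\in\partial f_\gamma(x),\qquad v^i_\gamma\in\mathrm N_{\operatorname{dom}f_\gamma}(x),\qquad|v^i_\gamma|\le|v^i_\gamma(d)|\text{ on }V.$$

Since $\sum_i\int|v_\gamma^i(d)|\,d\nu_i<\infty$, all but countably many $v^i$ vanish almost everywhere. We may therefore assume that $I\subset\mathbb N$. Set $v^i_\gamma:=\theta$ where it is undefined, and put

$$\nu:=\sum_i2^{-i}\nu_i,\qquad v_\gamma:=\sum_i\frac{d\nu_i}{d\nu}(\gamma)\,v^i_\gamma.$$

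For $\nu$-almost every $\gamma$ the last series converges uniformly on $V$, so $v_\gamma\in\mathrm N_{\operatorname{dom}f_\gamma}(x)$. Dominated convergence gives

$$\langle x^*,y\rangle=\int u_\gamma(y)\,d\mu+\int v_\gamma(y)\,d\nu\quad\text{for all }y\in X.$$

Both integrals are linear in $y$ and bounded above on $d+V$, so they define elements of $X^*$. If $f$ is continuous at $x$, we can take $d=\theta$, and then all the normals vanish. □

**Remark 1** Let $X$ be the $\ell_\infty$-sum of Banach spaces $X_t$, and let $f_t(z):=\|z_t\|$. Then $f_\gamma(z)$ is the norm of the image of $z$ in the ultraproduct along $\gamma$. Theorem 4, applied at $\theta$, shows that every functional in the unit ball of $X^*$ is the mean, for a Radon probability on $\beta T$, of functionals of norm at most one on these ultraproducts.

Next consider convex sets $C_t\subset X$, and put

$$C_\gamma:=\{z\in X:\{t\in T:z\in C_t\}\in\gamma\}.\tag{11}$$

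**Corollary 2** *Let $C=\bigcap_tC_t$ and $x\in C$. Then $x^*\in X^*$ belongs to $\mathrm N_C(x)$ if and only if $x^*\doteq\sum_i\int v^i_\gamma\,d\nu_i$ for some Radon probabilities $\nu_i$ on $\widehat T$ and $\nu_i$-selections $v^i_\gamma\in\bar{\mathrm N}_{C_\gamma}(x)$.*

*Proof* Apply Theorem 3 to $f_t=\mathrm I_{C_t}$. Here $f_\gamma=\mathrm I_{C_\gamma}$, every index is active, and $\bar\partial f_\gamma(x)=\bar{\mathrm N}_{C_\gamma}(x)$ contains $\theta$. □

The following examples justify the three features that distinguish Theorem 3 from Theorem 4.

**Example 2** *Infinite values are needed, even for continuous linear data on a Hilbert space.* Let $X=L^2[0,1]$, let $T$ be the set of dyadic intervals, and let $f_t(y)$ be the mean of $y$ over $t$. Then $f=\operatorname{ess\,sup}$, and $\partial f(\theta)$ is the set of probability densities in $X$. Since $\operatorname{dom}f$ spans $X$, Theorem 3 represents each density with absolute convergence in all directions.

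Along any $\gamma\in\widehat T\setminus T$ the intervals shrink to a point $a$, so $f_\gamma(y)=-\infty$ for $y(s):=-|s-a|^{-1/4}$. Thus $\bar\partial f_\gamma(\theta)$ has no finite-valued element. A finite-valued normal to any $\operatorname{dom}f_\gamma$ is a positive linear functional, hence continuous. It vanishes on $L^\infty$, so it is zero.

Finite-valued functionals therefore produce only countable convex combinations of the densities $1_t/|t|$. Each of these is bounded away from zero on some interval. They miss the uniform density on a nowhere dense compact set of positive measure.

**Example 3** *Undefined directions are needed.* In $\mathbb R^2$ let $C_1:=\{y_2\le-y_1^2\}$ and $C_2:=\{y_2\ge0\}$. Their intersection is $\{\theta\}$, so $x^*=(1,0)$ is normal to it. If a representation of $x^*$ converged in all directions, almost all of its normals would be finite, and hence vertical. This is impossible. A representation in the sense of Corollary 2 is $x^*\doteq v_1+v_2$, with

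$$v_1(y)=y_1+y_2\cdot(+\infty),\qquad v_2(y)=y_2\cdot(-\infty).$$

**Example 4** *Uncountably many measures may be needed.* Let $T$ be uncountable, $X=\ell_1(T)$, $C_t=\{y:y_t\le0\}$, $x=\theta$, and $\langle x^*,y\rangle=\sum_ty_t$. The unit vectors $\pm e_t$ belong to $C_\gamma$ for every $\gamma\ne t$, so all normals to those sets vanish at $e_t$. As $\langle x^*,e_t\rangle=1$, each $t$ must be an atom of one of the representing measures.

## 6 An Application to Optimality Conditions

Consider the problem

$$(\mathcal P):\qquad\text{minimize }f_0(z)\quad\text{subject to }f_t(z)\le0,\ t\in T,$$

where $T$ is any nonempty set with $0\notin T$, and all the functions are proper and convex on $X$. Under the strong Slater condition, KKT conditions in $\mathbb R^n$ were obtained in [4, Corollary 5], with indicator functions of the domains inside the subdifferentials. In infinite dimensions, conditions based on $\varepsilon$-subdifferentials and on infinite sums appear in [2] and [14], respectively. The conditions below involve each function separately, at the nominal point.

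Fix a feasible point $\bar x\in\operatorname{dom}f_0$. Put $f:=\sup_{t\in T}f_t$ and

$$\widehat A(\bar x):=\{\gamma\in\widehat T:f_\gamma(\bar x)=0\}.$$

Let $C_0:=\operatorname{dom}f_0$ and $C_t:=\{f_t\le0\}$ for $t\in T$, and define $C_\gamma$ by (11). The compactification of $T\cup\{0\}$ is $\widehat T\cup\{0\}$. Below, the $\nu_i$ are Radon probabilities on this space, all integrands are selections, and a single functional is regarded as an integral against a Dirac measure.

**Theorem 5** (a) *With no constraint qualification, $\bar x$ solves $(\mathcal P)$ if and only if there is a representation*

$$\theta\doteq u_0+\sum_i\int v^i_\gamma\,d\nu_i,\qquad u_0\in\bar\partial f_0(\bar x),\quad v^i_\gamma\in\bar{\mathrm N}_{C_\gamma}(\bar x).$$

(b) *Assume the strong Slater condition: $f(x_0)<0$ for some $x_0\in\operatorname{dom}f_0$. Then $\bar x$ solves $(\mathcal P)$ if and only if there is a representation*

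$$\theta\doteq u_0+\int_{\widehat A(\bar x)}u_\gamma\,d\lambda+\sum_i\int v^i_\gamma\,d\nu_i,$$

*where $\lambda$ is a possibly zero Radon measure, $u_0\in\bar\partial f_0(\bar x)$, $u_\gamma\in\bar\partial f_\gamma(\bar x)$, and $v^i_\gamma\in\bar{\mathrm N}_{\operatorname{dom}f_\gamma}(\bar x)$.*

*Proof* For sufficiency in either case, let $z\in\operatorname{dom}f_0$ be feasible and put $y:=z-\bar x$. Then $u_0(y)\le f_0(z)-f_0(\bar x)<+\infty$, and all the other integrands are nonpositive at $y$. By (5), the sum converges absolutely at $y$ and equals zero. Hence

$$0\le u_0(y)\le f_0(z)-f_0(\bar x).$$

Suppose now that $\bar x$ is optimal. For (a), consider the family consisting of $f_0-f_0(\bar x)$ and the functions $\mathrm I_{C_t}-1$, $t\in T$. Its supremum is nonnegative and vanishes at $\bar x$, so $\theta$ is a subgradient there. The only active index in the compactification is $0$. Theorem 3 therefore gives the representation, with $\mu=\delta_0$.

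For (b), use instead the family consisting of $f_0-f_0(\bar x)$ and the $f_t$, $t\in T$. Its supremum is again nonnegative and vanishes at $\bar x$. Theorem 3 represents $\theta$ with $\mu=\alpha\delta_0+\mu'$, where $\mu'$ is carried by $\widehat A(\bar x)$. If $\alpha=0$, evaluation at $x_0-\bar x$ gives

$$0\le\int u_\gamma(x_0-\bar x)\,d\mu'\le f(x_0)<0,$$

which is impossible. So $\alpha>0$, and dividing the representation by $\alpha$ completes the proof. □

**Corollary 3** *Assume the strong Slater condition, and let $f_0$ and $f$ be finite and continuous at the feasible point $\bar x$. Then $\bar x$ solves $(\mathcal P)$ if and only if there is a Radon measure $\lambda$ carried by $\widehat A(\bar x)$ such that*

$$\theta\in\partial f_0(\bar x)+\int_{\widehat A(\bar x)}\partial f_\gamma(\bar x)\,d\lambda.$$

*Proof* The function $f_0$ and all the $f_\gamma$ are bounded above near $\bar x$. By (4), the normals in Theorem 5(b) vanish and the subgradients belong to $X^*$. The same bound makes $J^+$ finite everywhere, so the representation is an ordinary equality. □

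## References

1. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
2. Caro, S., Hantoute, A.: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821 (2026)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
4. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum via compactification of the index set. Vietnam J. Math. **48**, 569–588 (2020)
5. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum function: moving back and forth between continuous and non-continuous settings. arXiv:2004.01173 (2020)
6. Correa, R., Hantoute, A., López, M.A.: Alternative representations of the normal cone to the domain of supremum functions and subdifferential calculus. arXiv:2012.04942 (2020)
7. Dudík, M., Schapire, R.E., Telgarsky, M.: Convex analysis at infinity: an introduction to astral space. arXiv:2205.03260 (2022)
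8. Fremlin, D.H.: Measure Theory, vol. 4: Topological Measure Spaces. Torres Fremlin, Colchester (2003)
9. Fuchssteiner, B., Lusky, W.: Convex Cones. North-Holland, Amsterdam (1981)
10. Gierz, G.: Bundles of Topological Vector Spaces and Their Duality. Lecture Notes in Mathematics, vol. 955. Springer, Berlin (1982)
11. Gillman, L., Jerison, M.: Rings of Continuous Functions. Van Nostrand, Princeton (1960)
12. Gleason, A.M.: Projective topological spaces. Illinois J. Math. **2**, 482–489 (1958)
13. Grekas, S., Gryllakis, C.: Completion regular measures on product spaces with application to the existence of Baire strong liftings. Illinois J. Math. **35**(2) (1991)
14. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
15. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
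16. Ioffe, A.D., Levin, V.L.: Subdifferentials of convex functions. Tr. Moskov. Mat. Obshch. **26**, 3–73 (1972)
17. Ionescu Tulcea, A., Ionescu Tulcea, C.: Topics in the Theory of Lifting. Springer, New York (1969)
18. Levin, V.L.: Convex integral functionals and the theory of lifting. Russian Math. Surveys **30**(2), 119–184 (1975)
19. Losert, V.: A measure space without the strong lifting property. Math. Ann. **239**, 119–128 (1979)
20. Pérez-Aros, P.: Formulae for the conjugate and the subdifferential of the supremum function. arXiv:1712.09318 (2017)
21. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)
22. Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. C. R. Acad. Sci. Paris Sér. A-B **268**, A39–A42 (1969)
23. Waggoner, B.: Linear functions to the extended reals. arXiv:2102.09552 (2021)
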